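\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\T{{\sf T}}
\def\vf{\mathbf f}\def\vg{\mathbf g}\def\vh{\mathbf h}\def\vm{\mathbf m}
\def\vu{\mathbf u}\def\vv{\mathbf v}\def\vw{\mathbf w}\def\vx{\mathbf x}
\def\vy{\mathbf y}\def\vz{\mathbf z}
\def\vmu{\boldsymbol\mu}\def\vxi{\boldsymbol\xi}
\def\mA{\mathbf A}\def\mB{\mathbf B}\def\mF{\mathbf F}\def\mG{\mathbf G}
\def\mH{\mathbf H}\def\mI{\mathbf I}\def\mK{\mathbf K}\def\mM{\mathbf M}
\def\mO{\mathbf O}\def\mP{\mathbf P}\def\mR{\mathbf R}\def\mS{\mathbf S}
\def\mU{\mathbf U}\def\mV{\mathbf V}\def\mX{\mathbf X}\def\mZ{\mathbf Z}
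\def\mPi{\mathbf\Pi}\def\mSig{\mathbf\Sigma}\def\mOm{\mathbf\Omega}
\def\cM{\boldsymbol{\mathcal M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\al}{al}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title{A Sharp Label Threshold for Efficient\\ Multi-task Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how many labels an efficient method needs to classify Gaussian mixtures in dimension $p$ with the help of $T$ related tasks. The task means lie in an unknown subspace of dimension $r$, with $r\ll T\lesssim r^2$. Exhaustive search then reaches, with almost no labels, the error of an oracle that knows the means. For efficient methods we find a sharp threshold, equal to an explicit constant times $r\sqrt{p/T}$ labels per task. Below it, no polynomial of the data, of degree up to a power of $p$, correlates with the class of an unlabeled sample. Above it, a polynomial-time algorithm approaches the oracle error. The constant is given for a general spectrum of task correlations, and for labels that may be uncertain and unevenly distributed.
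\end{abstract}

\section{Introduction}

A classification task with few labels can draw on two other resources: unlabeled data, and data from related tasks. L\'eger and Couillet \cite{LC} use both in one linear classifier, which also accepts uncertain labels. On large dimensional Gaussian mixtures with a fixed number of tasks, they find its error to be very close to the Bayes risk derived with the cavity method in \cite{NC}. This suggests that little is lost by insisting on a tractable method.

Both works rest on the Gram matrix $\cM$ of the class means, which tells how the tasks are related. The Bayes risk takes $\cM$ as known. The classifier estimates it from the labeled samples, and \cite[Section V-B]{LC} warns that it may break down when these are scarce. One may ask whether this is the weakness of one estimator, or whether tractable methods in general need labels to discover how the tasks are related, and in that case how many.

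We answer this question in the model of low-degree polynomials, for a large number $T$ of tasks whose means share an unknown $r$-dimensional subspace of $\R^p$. Our findings are the following.
\begin{itemize}
\item Statistically, labels are only needed to name the two classes. Exhaustive search matches an oracle that knows the means.
\item Below an explicit number $\ell^\star$ of labels per task, of order $r\sqrt{p/T}$, low-degree polynomials do no better than a blind guess.
\item Above the same number $\ell^\star$, a polynomial-time algorithm approaches the oracle error. The transition is all-or-nothing, and it occurs at a vanishing fraction of labeled data.
\item The threshold at this scale disappears if $\cM$ is given. It also assigns an exact value to an uncertain label, and shows that labels are better concentrated on some of the tasks than spread over all of them.
\end{itemize}

Earlier sharp results concern one task \cite{LM}, or a fixed number of tasks with known correlations \cite{NC}. In the corresponding multi-view Wigner model, a spectral method that uses the Gram matrix reaches the statistical threshold for a broad class of priors \cite{YSL}. Many tasks with a shared subspace have been studied under full supervision \cite{TJJ,NSXY,CCK}, with rates up to constants. The scale $r\sqrt{p/T}$ is visible in those rates, and it is the scale at which the short singular vectors of a noisy $p\times T$ matrix can be estimated \cite{CZ}. It is far too small for supervised learning when $T\ll p$. Computational benefits of combining labeled and unlabeled data were shown for block models with many communities \cite{KMS} and, closest to our work, for one sparse Gaussian mixture \cite{AN}, where the upper and lower bounds do not meet. We know of no earlier sharp computational threshold for the number of labels in multi-task learning.

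Our lower bound starts from the cumulant inequality of Schramm and Wein \cite{SW}, which was applied to clustering in \cite{EGV}. Sharp constants for low-degree estimation were obtained in other models in \cite{SoW,Li,FJSW}, and near-orthogonality of graph-indexed families is exploited in \cite{CGGV}. Our algorithm follows Hopkins and Steurer \cite{HS} in summing over self-avoiding structures, evaluated by color coding \cite{AYZ}. The new ingredient is a family of matrix polynomials indexed by marked non-crossing partitions. One generating series attached to this family governs both bounds.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} gives the threshold and the algorithm. Section~\ref{sec:uncertain} draws the consequences for labeling, and Section~\ref{sec:limits} lists what is not proved. All proofs are in the appendices.

Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $s_r(\cdot)$ the $r$-th largest singular value. The index $t$ refers to a task and $i$ to a sample. The letters $C$ and $\kappa$ stand for large and small positive constants, which may change from line to line. Limits are taken as $p\to\infty$, and ``w.h.p.'' means with probability tending to one.

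\section{Model and assumptions}
\label{sec:model}

There are $T$ binary tasks. Task $t$ has a data matrix $\mX_t=[\vx_{t1},\dots,\vx_{tn}]\in\R^{p\times n}$ and a vector of classes $\vy_t\in\{\pm1\}^n$.

\begin{assumption}[On the data]
\label{ass:data}
We have $\vx_{ti}=y_{ti}\vmu_t+\vz_{ti}$ with $\vz_{ti}\sim\mathcal N(0,\mI_p)$. The $y_{ti}$ and $\vz_{ti}$ are mutually independent and independent of the means. The numbers $h_{ti}=\E[y_{ti}]\in[-1,1]$ are deterministic and known.
\end{assumption}

A sample is unlabeled if $h_{ti}=0$ and reliably labeled if $h_{ti}=\pm1$. Other values are the uncertain labels of \cite{LC}. Task $1$ is the target and the others are sources. We take $h_{11}=0$, and the goal is to predict $y_{11}$ from all the data.

\begin{assumption}[On the tasks]
\label{ass:tasks}
For a fixed $\lambda>0$, $\vmu_t=\sqrt\lambda\,\mU\vxi_t$, where $\mU\in\R^{p\times r}$ has i.i.d.\ $\mathcal N(0,1/p)$ entries and the $\vxi_t\sim\mathcal N(0,\mOm/r)$ are i.i.d.\ and independent of $\mU$. The deterministic matrix $\mOm$ satisfies $\tr\mOm=r$ and $\mOm\succeq\kappa\mI_r$. Its empirical spectral distribution converges to a compactly supported law $\nu$, and $\|\mOm\|$ converges to the right end $\nu_+$ of the support.
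\end{assumption}

Neither $\mU$ nor the $\vxi_t$ are observed. Up to scale, $\nu$ describes the nonzero spectrum of $\cM=(\vmu_t^\T\vmu_{t'})_{t,t'}$. We write $\nu_k$ for its $k$-th moment, so that $\nu_1=1$.

\begin{assumption}[Growth rate]
\label{ass:growth}
For a fixed $\delta>0$, $p^\delta r\le T\le p$. Moreover $\lambda^2n/p\to a\in(0,\infty)$ and $T/r^2\to\gamma\in[0,\infty)$. We set $b=a\gamma$.
\end{assumption}

In particular $r\ge\kappa p^\delta$, and $\|\vmu_1\|^2\to\lambda$ in probability. An oracle that knows $\vmu_1$ therefore has asymptotic error $\mathcal Q(\sqrt\lambda)$, where $\mathcal Q$ is the Gaussian tail function, and no classifier does better. We measure the amount of labels by
\[
\ell_t=\sum_{i=1}^nh_{ti}^2,\qquad \ell=\Big(\frac1T\sum_{t=1}^T\ell_t^2\Big)^{1/2}.
\]
If every task has the same number of labels, all reliable, then $\ell$ is this number.

\begin{assumption}[On the labels]
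\label{ass:labels}
We have $\max_t\ell_t\le C\ell$, $\ell_1\to\infty$, and $\lambda^2\ell^2T/(pr^2)\to c\in(0,\infty)$.
\end{assumption}

Thus $\ell\asymp r\sqrt{p/T}$ and $\ell/n\to0$. The numbers $a$, $b$ and $c$ can be read as the signal-to-noise ratios of three principal component analyses: on the samples of one task, on the pooled samples of all tasks, and on the $T$ labeled sums $\mX_t\vh_t$.

\section{Main results}
\label{sec:results}

The threshold is expressed with the function
\[
\varphi(z)=\sum_{k\ge0}\nu_{k+1}^2z^k=\iint\frac{xx'}{1-zxx'}\,\nu(\mathrm dx)\,\nu(\mathrm dx'),\qquad 0\le z<\nu_+^{-2}.
\]
We define
\begin{equation}
\label{eq:cstar}
c^\star=\sup\big\{zv^2-bv\ :\ 0\le z<\nu_+^{-2},\ v=1-a\varphi(z)>0\big\},
\qquad
\ell^\star=\frac{\sqrt{c^\star}}{\lambda}\,r\sqrt{\frac pT},
\end{equation}
with $c^\star=0$ if the set is empty or its supremum is negative. Comparing $c$ with $c^\star$ amounts to comparing $\ell$ with $\ell^\star$.

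\begin{theorem}
\label{th:main}
Let Assumptions \ref{ass:data}--\ref{ass:labels} hold.
\begin{itemize}
\item[(i)] Suppose $c<c^\star$. There is $\delta'>0$, depending only on $\delta$, such that for large $p$ every polynomial $f$ of degree at most $p^{\delta'}$ in the entries of $\mX_1,\dots,\mX_T$ satisfies
\[
\big(\E[y_{11}f]\big)^2\le\frac{Cr}{\sqrt{pT}}\,\E[f^2].
\]
In particular $\E[(f-y_{11})^2]\ge1-o(1)$, which is the error of $f=0$.
\item[(ii)] Suppose $c>c^\star$. For every $\eta>0$, the constants $\varepsilon$ and $k$ of Algorithm~\ref{alg} can be chosen so that its output satisfies
\[
\limsup\P(\hat y\neq y_{11})\le\mathcal Q(\sqrt\lambda)+\eta.
\]
The algorithm uses $O(Tp^3\log p)$ arithmetic operations.
\end{itemize}
\end{theorem}

In (i), the coefficients of $f$ may depend on the labels $h_{ti}$ and on all the parameters of the model.

\begin{remark}
For $\mOm=\mI_r$ we have $\varphi(z)=1/(1-z)$, and the condition $c<c^\star$ becomes
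\[
\inf_{0<v<1}\Big[\frac a{1-v}+\frac bv+\frac c{v^2}\Big]<1 .
\]
The hard phase is nonempty exactly when $\sqrt a+\sqrt b<1$. The three sources of information reinforce each other. For instance, $a=1/4$ and $b=0$ give $c^\star\approx0.136$, so the oracle error can be approached while $a$, $b$ and $c$ are all well below $1$.
\end{remark}

The next proposition locates the obstacle. The data contain enough information on both sides of the threshold, and what is hard is to find how the tasks are related.

\begin{proposition}
\label{prop}
Let Assumptions \ref{ass:data}--\ref{ass:growth} hold.
\begin{itemize}
\item[(i)] If $\ell_1\to\infty$, however slowly, the Bayes risk tends to $\mathcal Q(\sqrt\lambda)$, even if the source tasks have no labels.
\item[(ii)] If Assumption~\ref{ass:labels} holds and $\cM$ is given, a polynomial-time algorithm has error tending to $\mathcal Q(\sqrt\lambda)$, for every $c>0$.
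\item[(iii)] If Assumption~\ref{ass:labels} holds, $T=o(p)$ and all $h_{ti}\in\{0,\pm1\}$, the best error achievable from $\vx_{11}$ and the labeled samples alone tends to $1/2$, for every $c>0$.
\end{itemize}
\end{proposition}

We now describe the algorithm. Its first stage builds a $p\times p$ filter $\mR$ that amplifies the range of $\mU$ relative to the noise. A filter learned from some tasks can be inserted between two statistics of another task, and the result can be used in the same way. The possible nestings are the following objects.

\begin{definition}
\label{def:shape}
A \emph{shape} of length $m\ge0$ is a non-crossing partition of the points $1,\dots,m$, with at most one marked point in each block. A nonempty shape is \emph{irreducible} if its first and last points lie in the same block, called its outer block. Every shape $\theta$ is a concatenation of a number $\iota(\theta)\ge0$ of irreducible shapes.

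The weights $\alpha_\theta$ and $\beta_\theta$ are defined recursively. We set $\alpha_\theta=\nu_{\iota(\theta)+1}\beta_\theta$ and $\beta_\emptyset=1$, and $\beta$ is multiplicative under concatenation. If $\theta$ is irreducible, its outer block has $m$ points, and the gaps between these points contain the possibly empty shapes $\theta_1,\dots,\theta_{m-1}$, then
\[
\beta_\theta=a^{(m-1)/2}\,\alpha_{\theta_1}\cdots\alpha_{\theta_{m-1}}\times
\begin{cases}\sqrt b&\text{if the outer block is unmarked,}\\ \sqrt c&\text{if it is marked.}\end{cases}
\]
\end{definition}

Let $\theta$ be a nonempty shape of length $m$ with $|\theta|$ blocks. An unmarked point has one \emph{slot} and a marked point has two. An \emph{assignment} gives distinct tasks to the blocks and distinct samples to the slots, each sample being taken from the task of its block. We set
\begin{equation}
\label{eq:Rtheta}
\mR_\theta=T^{-|\theta|/2}\sum_{\text{assignments}}\mA_1\cdots\mA_m,\qquad
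\mA_j=\begin{cases}(\vx_{ti}\vx_{ti}^\T-\mI_p)/\sqrt{np}&\text{if $j$ is unmarked,}\\[1mm]
h_{ti}h_{ti'}\vx_{ti}\vx_{ti'}^\T/(\ell\sqrt p)&\text{if $j$ is marked,}\end{cases}
\end{equation}
where $t,i,i'$ are the task and samples assigned to the point $j$.

For shapes of length at most $k$, this sum is approximated by color coding. Give each task and each sample an independent uniform color in $\{1,\dots,2k\}$. Keep the assignments in which, for every $j$, the $j$-th block and the $j$-th slot receive color $j$, and multiply the sum by $2k$ for each block and each slot. The result is an unbiased estimate of $\mR_\theta$. It factorizes along the nesting of $\theta$ (see \eqref{eq:rec}) and costs $O(Tp^3)$ operations. With $\hat\mR_\theta$ its average over $\lceil\log p\rceil$ independent colorings, the filter is
\begin{equation}
\label{eq:R}
\mR=\sum_{\theta\text{ of length }1,\dots,k}\alpha_\theta\hat\mR_\theta .
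\end{equation}

The second stage consists of rounds of self-labeling. A \emph{round} takes a matrix $\mR$ and a group of tasks not used before. Each $\mX_t$ is first cloned \cite{BBH}: we draw standard Gaussian matrices $\mZ',\mZ''$ and mix $(\mX_t,\mZ',\mZ'')$ by a $3\times3$ orthogonal matrix whose first column has entries $1/\sqrt3$. This gives three copies $\mX_t^{(j)}$, equal to $\vmu_t\vy_t^\T/\sqrt3$ plus independent standard Gaussian noises. We then compute
\begin{equation}
\label{eq:round}
\vm_t=\frac{\mX_t^{(1)}\vh_t}{\sqrt{\ell_t}},\qquad
\vw_t=\frac{\mR\vm_t}{\|\mR\vm_t\|},\qquad
\vf_t=\mX_t^{(2)\T}\vw_t,\qquad
\vv_t=\frac{\mX_t^{(3)}\vf_t}{\|\vf_t\|}.
\end{equation}
The round returns the orthogonal projector on the $r$ leading left singular vectors of the matrix with columns $\vv_t$.

\begin{algorithm}[h]
\caption{Classification above the threshold}
\label{alg}
\begin{algorithmic}
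\STATE {\bfseries Input:} data $(\mX_t,\vh_t)_{t\le T}$, parameters $\lambda,r,\nu,\delta$, constants $\varepsilon$ and $k$. Let $J=\lceil1/\delta\rceil$.
\STATE {\bfseries Reserve} disjoint groups $\mathcal T_0,\dots,\mathcal T_J$ of $\lfloor\varepsilon T\rfloor$ source tasks, all with $\ell_t\ge\ell/2$.
\STATE {\bfseries Compute} $\mR$ by \eqref{eq:R} from the other source tasks, using their own finite-$p$ values of $T,\ell,a,b,c$.
\STATE {\bfseries Run} a round on $\mathcal T_0$ with $\mR$, then one round on each of $\mathcal T_1,\dots,\mathcal T_J$ with the projector returned by the previous round. Call $\mPi$ the last projector.
\STATE {\bfseries Split} $\{2,\dots,n\}$ into halves $I,I'$ with $\sum_{i\in I'}h_{1i}^2\ge\ell_1/2$.
\STATE {\bfseries Compute} a leading unit eigenvector $\vw$ of $\sum_{i\in I}\mPi\vx_{1i}\vx_{1i}^\T\mPi$, signed so that $\sum_{i\in I'}h_{1i}\vw^\T\vx_{1i}\ge0$.
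\STATE {\bfseries Output:} $\hat y=\operatorname{sign}(\vw^\T\vx_{11})$.
\end{algorithmic}
\end{algorithm}

The two parts of Theorem~\ref{th:main} meet because of the series $Z=\sum_\theta\alpha_\theta^2$, which converges for $c<c^\star$ and diverges for $c>c^\star$. The filter multiplies the signal-to-noise ratio of $\vm_t$ by a partial sum of $Z$, and a large constant gain is enough to start the rounds. Conversely, the terms that dominate the correlation of any low-degree polynomial are indexed by the same shapes.

\section{Uncertain labeling}
\label{sec:uncertain}

The labels enter the threshold only through $\sum_t(\sum_ih_{ti}^2)^2$. This has two consequences.

First, a label that is correct with probability $\rho$ counts for exactly $(2\rho-1)^2$ reliable labels. The simulations of \cite{LC} suggested a linear exchange rate between the two kinds of labels, and this value was derived in \cite{LC2} from an approximation of the Bayes risk. For the computational threshold it is exact.

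Second, what matters is the quadratic mean of the $\ell_t$ rather than their sum. Suppose that the labels are shared equally among a fixed fraction $\phi$ of the tasks, including the target. Each of these tasks needs $\ell^\star/\sqrt\phi$ reliable labels, so the total budget is $\sqrt\phi\,T\ell^\star$. Leaving three quarters of the tasks unlabeled halves the number of labels required.

\section{Limitations}
\label{sec:limits}

\subsection{Model of computation}
Theorem~\ref{th:main}(i) is an unconditional statement about polynomials in mean square. It is not a lower bound for all polynomial-time algorithms. Polynomials of logarithmic degree match the best known algorithms in many Gaussian problems \cite{SW}, but general conjectures to this effect have counterexamples \cite{Mao}. Also, Algorithm~\ref{alg} is a polynomial of constant degree followed by finitely many normalizations and spectral steps, and we do not convert it into a single polynomial.

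\subsection{Range of the assumptions}
The noise is Gaussian and isotropic, $\lambda$, $r$ and $\nu$ are known, and the cases $c=c^\star$ and $T>p$ are not covered. The exponent of the running time is fixed, but its constant grows quickly with $k$. The algorithm is meant to establish the threshold, and we report no experiments.

\section{Concluding remarks}

With a few tasks, a simple classifier comes close to the Bayes risk. With many weakly related tasks and few labels, the gap between low-degree methods and the Bayes risk is as large as it can be. Formula \eqref{eq:cstar} gives the number of labels that closes it. These labels leave the asymptotic Bayes risk unchanged. Their role is to reveal enough of the relations between the tasks for the unlabeled data to become usable. It remains open whether a plain iteration, free of colorings, reaches the same threshold.

\appendices

\section{The series $Z$}

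\begin{lemma}
\label{lem:Z}
Let $Z=\sum_\theta\alpha_\theta^2$, the sum running over all shapes. If $c>c^\star$, then $Z=\infty$. If $0<c<c^\star$, then $aZ<1$, and this remains true after a small increase of $a$, $\gamma$ and $c$.
\end{lemma}

\begin{proof}
Let $M$ be the sum of $\beta_\theta^2$ over irreducible shapes. A block of $m$ points can be marked in $m$ ways, so Definition~\ref{def:shape} gives, in $[0,\infty]$,
\begin{equation}
\label{eq:ZM}
Z=\sum_{j\ge0}\nu_{j+1}^2M^j,\qquad M=\sum_{m\ge1}(b+mc)(aZ)^{m-1}.
\end{equation}
Suppose $c>0$ and $Z<\infty$. Then $0<M\le\nu_+^{-2}$, $v=1-aZ>0$, and $M=b/v+c/v^2$. Letting $z\uparrow M$ in \eqref{eq:cstar} gives $c\le c^\star$.

Suppose $0<c<c^\star$. There is $z$ with $v=1-a\varphi(z)>0$ and $b/v+c/v^2<z$, and these strict inequalities survive a small increase of the parameters. Apply \eqref{eq:ZM} to shapes of bounded nesting depth. By induction on the depth, $M\le z$ and $Z\le\varphi(z)<1/a$.
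\end{proof}

\section{Analysis of the rounds}
\label{app:rounds}

We use the following fact \cite{DS}: the singular values of a standard Gaussian $m\times m'$ matrix, $m\ge m'$, lie within $\sqrt{m'}+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$. In particular $\|\mU^\T\mU-\mI_r\|\le C\sqrt{r/p}\to0$ w.h.p. When analyzing an algorithm we condition on such a $\mU$. We write $E$ for its range, $\mP$ for the projector on $E$, and $\mP^\perp=\mI_p-\mP$. The alignment of a projector $\mPi$ is
\[
\al(\mPi)=\min\{\|\mPi\vu\|^2:\vu\in E,\ \|\vu\|=1\}.
\]
Since $\ell_t\le C\ell$, a fixed positive fraction of the tasks have $\ell_t\ge\ell/2$. The groups of Algorithm~\ref{alg} therefore exist for small $\varepsilon$. For their tasks,
\begin{equation}
\label{eq:m}
\vm_t=\psi_t\vmu_t+\vg_t,\qquad \psi_t=\vh_t^\T\vy_t/\sqrt{3\ell_t},
\end{equation}
with $\psi_t$, $\vmu_t$ and $\vg_t\sim\mathcal N(0,\mI_p)$ independent. We have $\E\psi_t^2\le C\ell$, and by Hoeffding's inequality $\psi_t\ge\sqrt{\ell/7}$ for all these tasks w.h.p. Constants in this appendix may depend on $\varepsilon$, but not on $k$. The first lemma is a bound of the type found in \cite{CZ}.

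\begin{lemma}
\label{lem:pca}
Let $\mV=\mH+\mG\in\R^{p\times N}$ with $r\le N\le p/2$, where $\mG$ is standard Gaussian and $\mH$ is deterministic with columns in $E$. There is an absolute constant $C_0$ such that, if $s_r(\mH)^2\ge S\ge C_0\sqrt{pN}$, the projector $\mPi$ on the $r$ leading left singular vectors of $\mV$ satisfies $\al(\mPi)\ge S/(S+C_0p)$ w.h.p.
\end{lemma}

\begin{proof}
W.h.p., $\|\mP\mG\|\le3\sqrt N$ and $\|\mG^\T\mP^\perp\mG-(p-r)\mI_N\|\le C\sqrt{pN}$. For $C_0$ large, $s_r(\mP\mV)^2\ge S/2$. Since $\mV^\T\mV=\mV^\T\mP\mV+\mG^\T\mP^\perp\mG$, we get $s_r(\mV)^2\ge p-r+S/2-C\sqrt{pN}$. A unit vector $\vx$ in the span of the $r$ leading right singular vectors thus satisfies
\[
\|\mP\mV\vx\|^2\ge S/2-2C\sqrt{pN}\ge S/4,\qquad\|\mP^\perp\mV\vx\|^2\le Cp .
\]
Hence $\|\mP\vu\|^2\ge S/(S+4Cp)$ for every unit $\vu$ in the range of $\mPi$. Both projectors have rank $r$, so their roles can be exchanged.
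\end{proof}

\begin{lemma}
\label{lem:round}
There are constants $C_1,\kappa_1>0$ with the following property. Let $C_1r/\sqrt{pT}\le\varrho\le1$, and suppose that in a round $\P((\vw_t^\T\vmu_t)^2<\varrho)\le\eta+o(1)$ uniformly over the group. Then, with probability at least $1-10\eta-o(1)$, the output satisfies $\al(\mPi)\ge x/(1+x)$ with $x=\kappa_1\varrho T/r$.
\end{lemma}

\begin{proof}
Let $N=\lfloor\varepsilon T\rfloor$. We have $\vv_t=e_t\vmu_t+\vg'_t$ with $e_t=\vy_t^\T\vf_t/(\sqrt3\|\vf_t\|)$. The $\vg_t'$ come from the third copy, so they are i.i.d.\ standard Gaussian and independent of $\mH=[e_t\vmu_t]_t$. Moreover $\vf_t$ equals $(\vw_t^\T\vmu_t/\sqrt3)\vy_t$ plus an independent standard Gaussian vector. Since $n\varrho\to\infty$ and $\|\vmu_t\|\le2\sqrt\lambda$ w.h.p., we have $e_t^2\ge\kappa n\varrho$ with probability at least $1-\eta-o(1)$. By Markov's inequality, this holds for at least $0.9N$ tasks with probability at least $1-10\eta-o(1)$.

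There are at most $e^{0.33N}$ sets of $\lceil0.9N\rceil$ tasks. The Gaussian singular value bound with deviation $0.85\sqrt N$ fails with probability at most $2e^{-0.36N}$, and $r=o(N)$. So w.h.p.\ $\sum_t\vxi_t\vxi_t^\T\succeq\kappa(N/r)\mI_r$ on all these sets at once. Therefore $s_r(\mH)^2\ge\kappa p\varrho T/r\ge\kappa C_1\sqrt{pT}$, and Lemma~\ref{lem:pca} applies if $C_1$ is large.
\end{proof}

\begin{lemma}
\label{lem:boost}
Start from a projector of rank $r$ with alignment at least $\kappa\sqrt{T/p}$. After $J$ rounds on new groups, the alignment tends to $1$ in probability.
\end{lemma}

\begin{proof}
Let the input $\mPi$ of a round have alignment at least $\phi\ge\kappa\sqrt{T/p}$. Then $\ell\phi\ge\kappa r$, so $\psi_t\|\mPi\vmu_t\|\ge\kappa\sqrt r$ w.h.p. By \eqref{eq:m}, w.h.p.
\[
\vmu_t^\T\mPi\vm_t\ge\tfrac12\psi_t\|\mPi\vmu_t\|^2,\qquad
\|\mPi\vm_t\|\le\psi_t\|\mPi\vmu_t\|+2\sqrt r\le C\psi_t\|\mPi\vmu_t\|.
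\]
Hence $(\vw_t^\T\vmu_t)^2\ge\kappa\phi$, which is much larger than $r/\sqrt{pT}$. Lemma~\ref{lem:round} with $\eta=0$ gives an alignment $x/(1+x)$ with $x\ge\kappa p^\delta\phi$. Initially $\phi\ge\kappa p^{-1/2}$, so after $J$ rounds $x\ge\kappa\min(p^\delta,p^{J\delta-1/2})\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:final}
Let $\mPi$ be a projector of rank $r$ built from the source tasks, with $\|(\mI_p-\mPi)\mU\|_F^2/r\to0$ in probability. If $\ell_1\to\infty$, the last three steps of Algorithm~\ref{alg} have error tending to $\mathcal Q(\sqrt\lambda)$. This applies in particular if $\al(\mPi)\to1$.
\end{lemma}

\begin{proof}
All limits are in probability. As $\vxi_1$ is independent of $\mPi$, $\|\mPi\vmu_1-\vmu_1\|\to0$. As $r/n\to0$, the matrix $|I|^{-1}\sum_{i\in I}\mPi\vx_{1i}\vx_{1i}^\T\mPi$ is within $o(1)$ of $\mPi+\mPi\vmu_1\vmu_1^\T\mPi$ in norm. Hence $|\vw^\T\vmu_1|\to\sqrt\lambda$. Before its sign is chosen, $\vw$ is independent of the classes and noises in $I'$. With $\ell'=\sum_{i\in I'}h_{1i}^2\to\infty$, we thus have $\sum_{i\in I'}h_{1i}\vw^\T\vx_{1i}=\ell'\vw^\T\vmu_1+O_\P(\sqrt{\ell'})$. So $\vw^\T\vmu_1\to\sqrt\lambda$ after the choice of sign. Finally $\vw$ is independent of $(y_{11},\vz_{11})$, and the error is $\E\,\mathcal Q(\vw^\T\vmu_1)$.
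\end{proof}

\section{Proof of Proposition \ref{prop}}

(i) Let $\mS_t=\mX_t\mX_t^\T/n-\mI_p$. Maximize $\sum_{t\ge2}\vw_t^\T\mS_t\vw_t$ over families of unit vectors lying in a common $r$-dimensional subspace, and let $\mPi$ project on an optimal subspace. W.h.p.\ all $\|\vmu_t\|$ and $\|\mS_t\|$ are at most $C$. Fix $\eta\in(0,1)$ and condition on the means. For a fixed family, Bernstein's inequality shows that the objective is within $\eta T$ of its mean $\sum_t(\vw_t^\T\vmu_t)^2$, except with probability $2e^{-\kappa\eta^2nT}$.

Write $\vw_t=\mO\vu_t$, with $\mO$ a $p\times r$ isometry and $\vu_t$ a unit vector of $\R^r$. Taking $\eta$-nets for $\mO$, in operator norm, and for each $\vu_t$ leaves at most $(3/\eta)^{r(p+T)}$ families, and changes the objective and its mean by at most $C\eta T$. Since $r(p+T)=o(nT)$, the deviation is $o_\P(T)$ uniformly. A comparison with the family $\vmu_t/\|\vmu_t\|$ gives $\sum_{t\ge2}\|(\mI_p-\mPi)\vmu_t\|^2=o_\P(T)$. As $\sum_{t\ge2}\vxi_t\vxi_t^\T\succeq\kappa(T/r)\mI_r$ w.h.p., $\|(\mI_p-\mPi)\mU\|_F^2=o_\P(r)$, and Lemma~\ref{lem:final} applies.

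(ii) Let $\mM=[\vmu_t]_{t\in\mathcal T_0}$. From $\cM$ we obtain a matrix $\mO$ whose $r$ orthonormal columns span the range of $\mM^\T\mM$, so that $\mM=\mM\mO\mO^\T$. The $p\times r$ matrix $[\vm_t]_{t\in\mathcal T_0}\mO$ is the sum of a standard Gaussian matrix and of the independent matrix $\mH=(\mM\mO)(\mO^\T\operatorname{diag}(\psi_t)\mO)$. W.h.p.\ $s_r(\mH)^2\ge\kappa\ell T/r\ge\kappa\sqrt{pT}$, which is much larger than $\sqrt{pr}$. Lemma~\ref{lem:pca} with $N=r$ gives alignment $\kappa\sqrt{T/p}$, and Lemmas \ref{lem:boost} and \ref{lem:final} conclude.

(iii) Here $\mU$ is random, and we reveal all the $\vxi_t$. The rows of $[\vmu_1,\dots,\vmu_T]$ are then i.i.d.\ Gaussian with covariance $(\lambda\vxi_t^\T\vxi_{t'}/p)_{t,t'}$. Given the labeled samples, $\vmu_1$ is Gaussian with some mean $\hat\vmu$. The covariance of the observations dominates the identity, so
\[
\E\|\hat\vmu\|^2\le\frac{\lambda^2}p\sum_t\ell_t\,\E(\vxi_1^\T\vxi_t)^2\le\frac{C\ell T}{pr}\le C\sqrt{\frac Tp}\to0 .
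\]
The two conditional laws of $\vx_{11}$ are Gaussian, with means $\pm\hat\vmu$ and a common covariance that dominates $\mI_p$. The error is therefore at least $\E\,\mathcal Q(\|\hat\vmu\|)\to1/2$.\hfill$\square$

\section{Proof of Theorem \ref{th:main}(ii)}

There are three steps:
\begin{itemize}
\item we compute the mean of each colored sum, and show that its Frobenius norm is carried by the noise (Section~\ref{app:planted});
\item we show that different shapes are nearly orthogonal under pure noise (Section~\ref{app:null});
\item we deduce that the filter starts the rounds (Section~\ref{app:end}).
\end{itemize}
In the first two steps $k$ is fixed, constants may depend on $k$, and $T,\ell,b,c$ refer to the tasks used to build the filter. Passing to a subsequence, we may assume that the parameters of these tasks converge.

\subsection{Moments of a colored sum}
\label{app:planted}

Let $\mK=\mU\mOm\mU^\T$, $\Lambda=\sqrt{p/T}$, $\mSig=\mI_p+\Lambda\mP$ and $\mSig_{\vmu}=\mSig+\ell\vmu\vmu^\T$. Our assumptions give
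\begin{equation}
\label{eq:scales}
\Lambda\ge1,\qquad\ell\asymp r\Lambda,\qquad\ell\Lambda=o(p),\qquad\ell^2\ge\kappa p .
\end{equation}
For a random matrix $\mA$ and $\mS\succeq0$, we write $\mA\lhd\mS$ if $\E(\vx^\T\mA\vx')^2\le C(\vx^\T\mS\vx)(\vx'^\T\mS\vx')/p$ for all $\vx,\vx'$. Let $\mA_j\lhd\mS_j$ be independent and let the $\mB_j$ be deterministic. Integrating one factor at a time gives
\begin{equation}
\label{eq:chain}
\E(\vx^\T\mB_0\mA_1\mB_1\cdots\mA_m\mB_m\vx')^2\le\frac Cp\,(\vx^\T\mB_0\mS_1\mB_0^\T\vx)(\vx'^\T\mB_m^\T\mS_m\mB_m\vx')\prod_{j=1}^{m-1}\frac{\tr(\mS_j\mB_j\mS_{j+1}\mB_j^\T)}p .
\end{equation}

Call a coloring \emph{balanced} if each color receives a share $1/(2k)$ of the following four quantities: the number of tasks, up to $o(T)$; the sum $\sum_t\ell_t^2$, up to $o(T\ell^2)$; the number of samples of each task, up to $o(n)$; and each $\ell_t$, up to $o(\ell)$. By Hoeffding's inequality, all $\lceil\log p\rceil$ colorings are balanced w.h.p., with uniform errors. A superscript $\perp$ on a sum such as \eqref{eq:Rtheta} means that each factor $\mA_j$ is replaced by $\mP^\perp\mA_j\mP^\perp$. The result depends only on the noise.

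\begin{lemma}
\label{lem:planted}
Fix a coloring, and let $\mG$ be the colored sum of a nonempty shape $\theta$, with any distinct colors prescribed to its blocks and to its slots. Let $\bar\mG=\E\mG$. Uniformly in the coloring,
\[
\bar\mG=\mP\bar\mG\mP,\qquad\|\bar\mG\|\le C,\qquad\mG-\bar\mG\lhd\mSig,\qquad\mG^\perp\lhd\mI_p,\qquad\E\|\mG-\mG^\perp\|_F^2=o(p).
\]
If the coloring is balanced, then $\|\bar\mG-\beta_\theta\mK^{\iota(\theta)}\|\to0$.
\end{lemma}

\begin{proof}
We argue by induction on the length. If $\theta$ is not irreducible, then $\mG=\mG'\mG''$ with two shorter colored sums. They use disjoint sets of tasks, so they are independent. If $\theta$ is irreducible with an outer block of $m$ points, then
\begin{equation}
\label{eq:rec}
\mG=\frac{2k}{\sqrt T}\sum_t\mF_t,\qquad\mF_t=\mA_{t1}\mG_1\mA_{t2}\cdots\mG_{m-1}\mA_{tm}.
\end{equation}
Here $t$ runs over the tasks with the color of the outer block, and $\mG_j$ is the colored sum of the $j$-th gap, omitted if the gap is empty. The matrix $\mA_{tj}$ is the rescaled sum of the factors in \eqref{eq:Rtheta} over the samples of the prescribed colors. Given $\vmu_t=\vmu$, all the factors of $\mF_t$ are independent. While we condition on $\vmu$, constants may be polynomials in $\|\vmu\|$.

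For an unmarked point, $\E\mA_{tj}$ is a bounded multiple of $\vmu\vmu^\T$, and $\mA_{tj}-\E\mA_{tj}\lhd\mI_p$. For a marked point, $\mA_{tj}=(2k)^2\vu\vu'^\T/(\ell\sqrt p)$, where $\vu,\vu'$ are independent partial sums of the $h_{ti}\vx_{ti}$. They satisfy $\E(\vx^\T\vu)^2\le C\ell\,\vx^\T\mSig_{\vmu}\vx$, so $\mA_{tj}\lhd\mSig_{\vmu}$.

\emph{Products.} Let $\mF$ be $\mG'\mG''$ or $\mF_t$. Split each factor, except the marked $\mA_{tj}$, into its mean and its fluctuation, and expand. Each random term has the form in \eqref{eq:chain}, where the $\mB_j$ are bounded and every $\mS_j$ equals $\mSig$, except at most one that equals $\mSig_{\vmu}$. By \eqref{eq:scales}, for bounded $\mB$,
\begin{equation}
\label{eq:junction}
\tr(\mSig\mB\mSig_{\vmu}\mB^\T)\le C(p+\ell\Lambda)\le Cp,\qquad
\tr(\mSig\mB\mSig_{\vmu}\mB^\T)\le C\ell\Lambda=o(p)\quad\text{if }\mB=\mP\mB\mP .
\end{equation}
For $\mF=\mG'\mG''$ we have $\mB_0\mSig\mB_0^\T\preceq C\mSig$, and likewise at the right end. So $\mF-\bar\mG'\bar\mG''\lhd\mSig$.

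For $\mF=\mF_t$, the matrix $\mB_0$ is $\mI_p$ or begins with $\vmu\vmu^\T$. As $\|\mSig_{\vmu}\|\le C\ell$, we get $\mB_0\mSig_{\vmu}\mB_0^\T\preceq C\mSig_{\vmu}$, and likewise at the right end. The deterministic term, if any, is a bounded multiple of $\vmu\vmu^\T$, and it is $\lhd\mSig_{\vmu}$ because $\ell^2\ge\kappa p$. Hence $\mF_t\lhd\mSig_{\vmu}$ given $\vmu$. Now $\vx^\T\vmu$ is Gaussian with variance at most $C\|\mP\vx\|^2/r$, and $\ell/r\le C\Lambda$. Averaging over $\vmu$ with H\"older's inequality gives $\mF_t\lhd\mSig$.

\emph{Comparison with noise.} In both cases \eqref{eq:chain} gives $\mF^\perp\lhd\mI_p$. Insert $\mP+\mP^\perp$ between the factors of $\mF$ and at both ends, and expand as above. The means commute with $\mP$, so a term that contains an inserted $\mP$ has some $\mB_j=\mP\mB_j\mP$. Summing \eqref{eq:chain} over orthonormal bases and using \eqref{eq:junction}, its expected squared Frobenius norm is $o(p)$. For a deterministic term this squared norm is at most $Cr$.

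There remains the product with $\mP^\perp$ inserted everywhere. In it we replace each projected shorter sum $\mP^\perp\mG_j\mP^\perp$ by $\mG_j^\perp$, one at a time, and similarly for $\mG',\mG''$. The other factors $\mA$ are independent and $\lhd\mI_p$, so $\E\mA\mA^\T$ and $\E\mA^\T\mA$ are bounded. Each replacement thus costs at most $C\,\E\|\mG_j-\mG_j^\perp\|_F^2$ in mean square. Hence $\E\|\mF-\mF^\perp\|_F^2=o(p)$. This completes the case $\mG=\mG'\mG''$.

\emph{Sum over tasks.} In the irreducible case, let $\mathcal F$ be generated by the tasks with the colors used in the gaps. Given $\mathcal F$, the $\mF_t$ are independent, the $\mF_t^\perp$ are centered, and
\begin{equation}
\label{eq:cond}
\E[\mG|\mathcal F]=\beta'\,r\,\E_{\vmu}\Big[\vmu\vmu^\T\prod_{j=1}^{m-1}\vmu^\T\mG_j\vmu\Big],
\end{equation}
with $\mG_j=\mI_p$ for an empty gap and $\beta'$ a bounded scalar. For a balanced coloring, $\E[\mA_{tj}|\vmu]$ equals $\vmu\vmu^\T$ times $\sqrt{n/p}+o(1)$ for an unmarked point, and times $(\ell_t^2+o(\ell^2))/(\ell\sqrt p)$ for a marked point. So $\lambda^m\beta'$ tends to $\sqrt b\,a^{(m-1)/2}$ for an unmarked outer block, and to $\sqrt c\,a^{(m-1)/2}$ for a marked one.

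Given $\vmu$, the variables $\vmu^\T\mG_j\vmu$ are independent, with bounded means and variances at most $C\Lambda^2/p$. By Jensen's inequality,
\[
\operatorname{Var}\big(\vx^\T\E[\mG|\mathcal F]\vx'\big)\le C\|\mP\vx\|^2\|\mP\vx'\|^2\Lambda^2/p .
\]
Also $\bar\mG$ is given by \eqref{eq:cond} with $\bar\mG_j$ in place of $\mG_j$, so it is bounded and equals $\mP\bar\mG\mP$. Therefore $\E[\mG|\mathcal F]-\bar\mG\lhd\mSig$ and $\E\|\E[\mG|\mathcal F]\|_F^2\le C(r+r^2/T)=o(p)$. Conditional variances add in \eqref{eq:rec}, so the bounds on $\mF_t$, $\mF_t^\perp$ and $\mF_t-\mF_t^\perp$ give the three bounds on $\mG$.

Finally, for a balanced coloring, the induction hypothesis and the concentration of Gaussian quadratic forms give $\vmu^\T\bar\mG_j\vmu\to\lambda\beta_{\theta_j}\nu_{\iota(\theta_j)+1}=\lambda\alpha_{\theta_j}$ in every $L^q$. Since $r\E\vmu\vmu^\T=\lambda\mK$, H\"older's inequality gives $\|\bar\mG-\beta_\theta\mK\|\to0$.
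\end{proof}

\subsection{Orthogonality under pure noise}
\label{app:null}

\begin{lemma}
\label{lem:null}
For nonempty shapes, $p^{-1}\E\tr(\mR_\theta^\perp\mR_{\theta'}^{\perp\T})$ tends to $1$ if $\theta=\theta'$, and to $0$ otherwise.
\end{lemma}

\begin{proof}
The entries of $\vz\vz^\T-\mI$ and of $\vz$ are Hermite polynomials of degrees $2$ and $1$. So two assignments contribute only if they use the same unmarked samples and the same marked samples. The shapes then have the same length $m$ and the same number of blocks. Wick's formula pairs each of the $2m$ noise vectors of $\theta$ with one of $\theta'$. For a given pairing, the sum over tasks and samples is at most $T$ per block, $n$ per unmarked point and $\ell^2$ per marked point, because $\sum_t\ell_t^2=T\ell^2$. The pairing thus contributes at most $p^{-m}(p-r)^L$, where $L$ is the number of loops formed by the coordinate indices.

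The trace has $2m$ index contractions. Only the two outer ones can form a loop alone, so $L\le m+1$. Equality requires that the two first vectors be paired, and that each inner contraction of $\theta$ be matched with an inner contraction of $\theta'$. If the left vectors of two factors are paired, so are their right vectors. Indeed they come from the same sample, or from the only marked point of their task. Proceeding from left to right, the $j$-th vector is paired with the $j$-th vector for every $j$. This forces $\theta=\theta'$. For this pairing the distinctness constraints remove a vanishing fraction of the sum, and the contribution is $(1+o(1))p$.
\end{proof}

\subsection{Conclusion}
\label{app:end}

Reserving the groups lowers $b$ and $c$ by at most $C\varepsilon$. Since $v\le1$ in \eqref{eq:cstar}, $c^\star$ is $1$-Lipschitz in $b$. We fix $\varepsilon$ so small that the lowered parameters are still above the threshold. Let $Z_k=\sum\alpha_\theta^2$, over the shapes in \eqref{eq:R}. By Lemma~\ref{lem:Z}, $Z_k\to\infty$ as $k\to\infty$. This holds uniformly over the subsequence, since $Z_k$ increases with $b$ and $c$.

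The color coding is unbiased, so by Lemma~\ref{lem:planted} $\E\|\hat\mR_\theta^\perp-\mR_\theta^\perp\|_F^2\le Cp/\log p$. For $t\in\mathcal T_0$, Lemmas \ref{lem:planted} and \ref{lem:null} then give
\[
\E\|\mR\|_F^2=(Z_k+o(1))p,\qquad\vmu_t^\T\mR\vmu_t\to\lambda Z_k\text{ in probability},\qquad\E\|\mR\vmu_t\|^2+\E\|\mR^\T\vmu_t\|^2\le C\Lambda .
\]
By \eqref{eq:m} and \eqref{eq:scales}, $\vmu_t^\T\mR\vm_t=\psi_t(\lambda Z_k+o_\P(1))$ and $\E\|\mR\vm_t\|^2=(Z_k+o(1))p$. By Markov's inequality, with probability at least $1-Z_k^{-1/2}-o(1)$ we have $\|\mR\vm_t\|^2\le Z_k^{3/2}p$ and
\[
(\vw_t^\T\vmu_t)^2\ge\frac{\lambda^2\sqrt{Z_k}}8\,\frac\ell p .
\]
Since $\ell/p\asymp r/\sqrt{pT}$, this exceeds $C_1r/\sqrt{pT}$ for large $k$. By Lemma~\ref{lem:round}, the first round has alignment at least $\kappa\sqrt{T/p}$ with probability at least $1-10Z_k^{-1/2}-o(1)$. By Lemmas \ref{lem:boost} and \ref{lem:final}, the asymptotic error is at most $\mathcal Q(\sqrt\lambda)+10Z_k^{-1/2}$.\hfill$\square$

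\section{Proof of Theorem \ref{th:main}(i)}

We expand the relevant cumulants into diagrams, show that distinct diagrams are nearly orthogonal, reduce all diagrams to trees, and encode the trees by shapes. Here $\mU$ is random, and no constant depends on the degree.

\subsection{Cumulants and diagrams}

Let $S$ be the array of signal entries $S_{tij}=y_{ti}(\vmu_t)_j$. The data are $S$ plus independent standard Gaussian noise. For such a model, \cite[Theorem 2.2 and Section 2.5]{SW} states that every polynomial $f$ of degree at most $D$ satisfies
\begin{equation}
\label{eq:SW}
\big(\E[y_{11}f]\big)^2\le\E[f^2]\sum_{d=0}^D\frac{\|K^{(d)}\|^2}{d!},
\end{equation}
where $K^{(d)}$ is the array of joint cumulants $\cum(y_{11},S_{t_1i_1j_1},\dots,S_{t_di_dj_d})$, indexed by ordered tuples, with its Euclidean norm. The cited theorem takes a target that is a function of $S$. Replacing $y_{11}$ by $\E[y_{11}|S]$ changes neither side. We have $K^{(0)}=h_{11}=0$.

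For partitions, $\vee$ is the join and $|\cdot|$ the number of blocks. A \emph{diagram} $\Gamma=(\pi,\sigma,\tau)$ consists of two pairings $\pi,\sigma$ of $\{1,\dots,d\}$ and a partition $\tau$ of $\{0,1,\dots,d\}$, which together connect all $d+1$ elements. The block of $\tau$ that contains $0$ is the \emph{root}, and it has at least two elements. The blocks of $\pi\vee\sigma$ are \emph{loops}, and $k_L$ is the number of pairs of $\sigma$ in the loop $L$. We set $\omega=\sigma\vee\tau$.

Write $S_{tij}=\sqrt\lambda\,y_{ti}\sum_lU_{jl}(\vxi_t)_l$. By the Leonov--Shiryaev formula \cite{LS}, a joint cumulant of products is a sum over the partitions of the individual factors that connect all the products, each partition contributing the product of the cumulants of its blocks. The families $\mU$, $\vxi$ and $y$ are independent, and the first two are centered Gaussian. Let $\pi$ pair the entries of $\mU$, $\sigma$ pair those of the $\vxi_t$, and $\tau$ group the classes. Then $K^{(d)}=\sum_\Gamma K_\Gamma$ with
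\begin{equation}
\label{eq:K}
K_\Gamma=\Big(\frac\lambda p\Big)^{d/2}r^{|\pi\vee\sigma|-d/2}\prod_L\nu_{k_L,p}\prod_{B\in\tau}\cum_{|B|}(y_{t_Bi_B})
\end{equation}
if the indices $j$, $t$, $i$ are constant on the blocks of $\pi$, $\omega$, $\tau$ respectively, and $K_\Gamma=0$ otherwise. Here $(t_0,i_0)=(1,1)$ and $\nu_{k,p}=\tr(\mOm^k)/r$. We have $\cum_1(y_{ti})=h_{ti}$ and $|\cum_2|\le1$. For $3\le m\le d+1$, the moment-cumulant formula gives $|\cum_m|\le m^m\le(d+1)^{3(m-2)}$.

We attach five nonnegative integers to a diagram.
\begin{itemize}
\item $s$ is the number of singletons of $\tau$, $q$ is the number of its other non-root blocks, and $e=\sum_{B\in\tau}(|B|-2)_+$. Thus $d=1+s+2q+e$.
\item $u=d/2-|\tau|+|\omega|$ is the cycle rank of the graph whose vertices are the blocks of $\tau$ and whose edges are the pairs of $\sigma$. Thus $|\omega|-1=u+(s-1-e)/2$.
\item $g=d/2-|\pi\vee\sigma|-|\omega|+1$ is the cycle rank of the \emph{incidence graph}. This connected multigraph has a vertex for each loop and each block of $\omega$, and each pair of $\sigma$ is an edge between the loop and the block that contain it.
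\end{itemize}
A \emph{tree} is a diagram with $e=g=0$. Let $a_p,\gamma_p,c_p$ be the ratios that converge to $a,\gamma,c$, and let $\zeta=\lambda r/\sqrt{pT}\le\lambda p^{-\delta}$. The identities above give
\begin{equation}
\label{eq:W}
W_\Gamma:=\lambda^dp^{-d/2}r^{2|\pi\vee\sigma|-d}\,T^{|\omega|-1}\ell^sn^q\prod_L\nu_{k_L,p}^2
=\zeta^{1+e}r^{-2g}\,a_p^q\,c_p^{s/2}\,\gamma_p^u\prod_L\nu_{k_L,p}^2 .
\end{equation}
By Lemma~\ref{lem:Z}, we can fix $\bar a>a$, $\bar\gamma>\gamma$ and $\bar c>c$ whose series $\bar Z$ satisfies $\bar a\bar Z<1$. We have $\nu_{k,p}\le(1+o(1))^k\nu_k$ uniformly in $k$. This follows from weak convergence for bounded $k$, and from $\|\mOm\|\to\nu_+=\lim_k\nu_k^{1/k}$ for large $k$. Since $2\sum_Lk_L=1+s+2q+e$, for large $p$
\begin{equation}
\label{eq:w}
W_\Gamma\le(C\zeta)^{1+e}r^{-2g}w_\Gamma,\qquad w_\Gamma:=\bar a^q\,\bar c^{s/2}\,\bar\gamma^u\prod_L\nu_{k_L}^2 .
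\end{equation}

\subsection{Near-orthogonality}

Let $\Gamma,\Gamma'$ be diagrams with the same $d$. Set $\Delta_\tau=|\tau|+|\tau'|-2|\tau\vee\tau'|$, define $\Delta_\pi,\Delta_\sigma,\Delta_\omega$ in the same way, and let
\[
\Delta=e+e'+g+g'+\Delta_\pi+\Delta_\tau+\Delta_\omega .
\]

\begin{lemma}
\label{lem:inner}
$|\langle K_\Gamma,K_{\Gamma'}\rangle|\le C\zeta\sqrt{w_\Gamma w_{\Gamma'}}\,\big(C(d+1)^3p^{-\delta/2}\big)^\Delta$.
\end{lemma}

\begin{proof}
The cumulants of order at least $2$ in \eqref{eq:K} contribute at most $(d+1)^{3(e+e')}$. The sum over the indices $j$ gives $p^{|\pi\vee\pi'|}=p^{(d-\Delta_\pi)/2}$.

For fixed tasks, the sum over the indices $i$ factorizes over the blocks $B$ of $\tau\vee\tau'$. Let $B$ contain $m_B\ge2$ blocks of $\tau$ and $\tau'$ in total, so that $\Delta_\tau=\sum_B(m_B-2)$. If $0\in B$, its factor is at most $1$. Otherwise, let $s_B$ be the number of singletons among these $m_B$ blocks, capped at $2$, and let $t$ be the task of $B$. Its factor is at most
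\[
\sum_i|h_{ti}|^{s_B}\le n^{1-s_B/2}\ell^{s_B/2}\,(\ell_t/\ell)^{s_B/2}.
\]
Give the value $\sqrt\ell$ to a singleton, $1$ to a root and $\sqrt n$ to any other block. Apart from the ratio $\ell_t/\ell$, the factor of $B$ is at most the product of the values of two of its blocks. The remaining $m_B-2$ values are at least $\sqrt\ell$, since $\ell\le n$. Apart from the ratios, the total is therefore at most $(\ell^{s+s'}n^{q+q'})^{1/2}\ell^{-\Delta_\tau/2}$.

We finally sum over one task for each block of $\omega\vee\omega'$. A block carries a power $(\ell_t/\ell)^{x/2}$, where $x$ is at most the number of singletons of $\tau$ and $\tau'$ in it. By Jensen's inequality and $\ell_t\le C\ell$, we have $\sum_t(\ell_t/\ell)^{x/2}\le TC^{(x-4)_+}$. For the block of $0$ the task is fixed, and the factor is at most $C^{1+(x-4)_+}$. A connected graph has at most $2+\sum(\deg-2)_+$ leaves, so a block of $\omega$ contains at most $2$ singletons plus its share of $e$. Hence $\sum(x-4)_+\le2\Delta_\omega+e+e'$. Altogether
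\[
|\langle K_\Gamma,K_{\Gamma'}\rangle|\le C^{1+\Delta}(d+1)^{3\Delta}\sqrt{W_\Gamma W_{\Gamma'}}\;p^{-\Delta_\pi/2}\,\ell^{-\Delta_\tau/2}\,T^{-\Delta_\omega/2}.
\]
We conclude by \eqref{eq:w}, since $1/\zeta$, $r$, $p$, $\ell$ and $T$ are all at least $\kappa p^\delta$.
\end{proof}

The quantity $\Delta$ does not involve $\Delta_\sigma$. The next lemma shows that it controls $\sigma'$ nonetheless.

\begin{lemma}
\label{lem:count}
There is an absolute constant $C_2$ such that, for any $\Gamma$ and $m\ge0$, at most $(d+2)^{C_2m}$ diagrams $\Gamma'$ have $\Delta=m$.
\end{lemma}

\begin{proof}
Glue $d$ triangles along their three sides according to $\pi$, $\sigma$ and $\sigma'$. We obtain a closed surface with $d$ faces, $3d/2$ edges and $|\pi\vee\sigma\vee\sigma'|$ components. Its vertices are the blocks of the three pairwise joins. Each component has Euler characteristic at most $2$, so
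\[
|\pi\vee\sigma|+|\pi\vee\sigma'|+|\sigma\vee\sigma'|\le d/2+2|\pi\vee\sigma\vee\sigma'| .
\]
On $\{1,\dots,d\}$, the partition $\omega\vee\omega'$ is obtained from $\sigma\vee\sigma'$ by merging blocks, and its join with $\pi$ has one block. Hence
\[
|\pi\vee\sigma\vee\sigma'|\le1+|\sigma\vee\sigma'|-|\omega\vee\omega'| .
\]
Also $|\pi\vee\sigma'|\ge|\pi\vee\pi'\vee\sigma'|\ge|\pi'\vee\sigma'|-\Delta_\pi/2$. Substituting the definitions of $g$ and $g'$, we get
\[
\Delta_\sigma/2=d/2-|\sigma\vee\sigma'|\le g+g'+\Delta_\pi/2+\Delta_\omega\le m .
\]

A block $B$ of $\tau\vee\tau'$ with $m_B=2$ is a common block of $\tau$ and $\tau'$. If $m_B\ge3$, the size of $B$ is at most $2(m_B-1)\le4(m_B-2)$ plus its share of $e$. So $\tau$ and $\tau'$ have the same blocks outside a set of at most $4\Delta_\tau+e$ elements. The same holds for the two pairings, with $4\Delta_\pi$ and $4\Delta_\sigma$ elements. There are at most $(d+2)^{2x}$ ways to choose and repartition at most $x$ elements, which proves the claim.
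\end{proof}

Use $\sqrt{w_\Gamma w_{\Gamma'}}\le(w_\Gamma+w_{\Gamma'})/2$, the symmetry of $\Delta$, and $\Delta\ge e+g$. With $\chi=C(D+2)^{C_2+3}p^{-\delta/2}$, the two lemmas give, for $d\le D$ and $\chi\le1/2$,
\begin{equation}
\label{eq:diag}
\|K^{(d)}\|^2\le C\zeta\sum_\Gamma w_\Gamma\,\chi^{e+g}.
\end{equation}

\subsection{Reduction to trees}

We turn a diagram $\Gamma$ into a tree $\Gamma^\circ$ with the same $d$ and $\sigma$, in three steps.
\begin{enumerate}
\item Detach $e$ nonzero elements from the blocks of $\tau$ of size at least $3$, leaving two elements in each, and make them singletons. The loops and $q$ are unchanged, $s$ increases by $e$, and $u$ changes by at most $e$. Each detachment can only split one vertex of the incidence graph in two. This graph now has at most $e+1$ components, and cycle rank at most $g$.
\item While the incidence graph is disconnected, take pairs $\{x_1,x_2\}$ and $\{x_3,x_4\}$ of $\pi$ in different components, and replace them by $\{x_1,x_3\}$ and $\{x_2,x_4\}$. This merges two loops and their components, and preserves the cycle rank. The weight does not decrease, since $\nu_k\nu_{k'}\le\nu_{k+k'}$.
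\item While the incidence graph has a cycle, take a pair $\{x_1,x_2\}$ of $\sigma$ on it. Its loop contains $k\ge2$ pairs of $\sigma$. Let $x_1',x_2'$ be the partners of $x_1,x_2$ in $\pi$, and replace these two pairs of $\pi$ by $\{x_1,x_2\}$ and $\{x_1',x_2'\}$. The chosen edge now leads to a new loop, which is a leaf. The graph stays connected and its cycle rank drops by one. The weight is divided by at most $\nu_+^2$, since $\nu_k\le\nu_+\nu_{k-1}\nu_1$.
\end{enumerate}
Thus $w_\Gamma\le C^{e+g}w_{\Gamma^\circ}$. We have changed $\tau$ on at most $3e$ elements and $\pi$ on at most $4(e+g)$ elements. So a given tree arises from at most $(d+2)^{14m}$ diagrams with $e+g=m$. Take $D\le p^{\delta'}$ with $\delta'=\delta/(4C_2+68)$. Then $\chi(D+2)^{14}\to0$, and \eqref{eq:diag} gives, for large $p$ and all $d\le D$,
\begin{equation}
\label{eq:trees}
\|K^{(d)}\|^2\le C\zeta\sum_{\Gamma\text{ tree on }\{0,\dots,d\}}w_\Gamma .
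\end{equation}

\subsection{Trees and shapes}

In a tree, the blocks of $\tau$ have size at most $2$. Each block of $\omega$ is therefore a cycle or a path in which pairs of $\sigma$ and $\tau$ alternate, and the paths end at singletons or at $0$. The incidence graph has no cycle, and we root it at the path that contains $0$. If this path has $m$ non-root pairs of $\tau$, it has $m+1$ pairs of $\sigma$, which we order and orient starting from $0$.

We attach a shape to each of these oriented pairs. Go round the rest of its loop, from its first element to its second. We cross $\iota\ge0$ other pairs of $\sigma$, in a definite order and direction, one in each child of the loop. Remove the crossed pair from a child, and read the child from the element where we entered to the element where we left, writing an unmarked point for each pair of $\tau$. If the child is a path, we reach one singleton, write a marked point, and resume from the other singleton. The points written for one child form a block. The remaining pairs of $\sigma$ of that child lie between consecutive points and are oriented by the reading. We fill these gaps recursively, and concatenate the $\iota$ irreducible shapes obtained.

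The resulting shapes $\theta_0,\dots,\theta_m$ determine the tree up to a relabeling of $\{1,\dots,d\}$, so at most $d!$ trees share them. In $w_\Gamma$, a loop with $\iota$ children carries $\nu_{\iota+1}^2$. A cycle read as $j$ points carries $\bar\gamma\bar a^j$, a path read as $j$ points carries $\bar c\,\bar a^{j-1}$, and the root path carries $\sqrt{\bar c}\,\bar a^m$. By Definition~\ref{def:shape}, $w_\Gamma=\sqrt{\bar c}\,\bar a^m\,\bar\alpha_{\theta_0}^2\cdots\bar\alpha_{\theta_m}^2$, where $\bar\alpha$ is computed with $(\bar a,\bar a\bar\gamma,\bar c)$. By \eqref{eq:trees},
\[
\sum_{d\le D}\frac{\|K^{(d)}\|^2}{d!}\le C\zeta\sqrt{\bar c}\sum_{m\ge0}\bar a^m\bar Z^{m+1}=C\zeta\,\frac{\sqrt{\bar c}\,\bar Z}{1-\bar a\bar Z}\le\frac{Cr}{\sqrt{pT}} .
\]
Together with \eqref{eq:SW}, this proves Theorem~\ref{th:main}(i).\hfill$\square$

\end{document}
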